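# The Asymptotic ν-Property of the Single-Class SVM Can Fail for Analytic Kernels and Can Be Logarithmically Slow for Gaussian Ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose a single-class support vector machine is trained, exactly, on $\ell$ independent points. According to the asymptotic $\nu$-property, the fractions of support vectors and of outliers both tend to the parameter $\nu$, provided the kernel is analytic and non-constant and the distribution has no atoms.

We show that this is false in general. For the uniform distribution on a sphere and a suitable analytic, universal kernel, there is a sequence of sample sizes along which every point is a support vector, none is an outlier, and the probability of the estimated region tends to zero.

For a fixed Gaussian kernel, fixed $\nu$ and the uniform distribution on the unit sphere of $\mathbb R^N$, the property holds, but very slowly. For $\ell\ge N^{O(N)}$, the gap between the two fractions lies, with high probability, between constant multiples of $\min\{1,e^{\Omega(N)}/\ln\ell\}$ and $e^{O(N)}/\ln\ell$. So does the gap between test and training error. Closing either gap takes a sample of size doubly exponential in $N$. Finally, for $N\ge3$, $\nu\le1/2$ and each large $\ell$, we construct a density for which the Gaussian machine's test error exceeds $\nu$ by the order of the same lower bound.

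**Keywords.** Support Vector Machines, Novelty Detection, ν-Property, Lower Bounds, Spherical Harmonics

## 1 Introduction

The single-class support vector (SV) algorithm of Schölkopf et al. (2001) has become a standard tool for novelty detection. Much of its appeal comes from one parameter. The user chooses $\nu$, and the algorithm returns a region that is meant to miss a fraction $\nu$ of the distribution.

Two results of that paper support this reading of $\nu$ (we use the numbering of the technical report). Its Proposition 4 says that $\nu$ lies between the fractions of outliers and of SVs. Part (iii), the *asymptotic $\nu$-property*, adds that both fractions tend to $\nu$ almost surely if the kernel is analytic and non-constant and the distribution has no atoms. Its Theorem 7 gives a dimension-free bound on the probability of missing a new point, after the threshold has been lowered by some $\gamma>0$.

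Neither result says how many examples are needed before the region actually returned behaves as requested. By analogy with an empirical quantile, one might hope for an error of order $\ell^{-1/2}$.

The present work shows that no such improvement is possible. The asymptotic $\nu$-property fails under its stated assumptions. Even for a fixed Gaussian kernel and the uniform distribution on a circle, the rate is only $1/\ln\ell$. On the sphere in $\mathbb R^N$, a constant gap persists until $\ell$ is doubly exponential in $N$.

The cause is that the whole sphere lies on the optimal hyperplane of the population problem. The algorithm then uses its coefficients to cancel as many spherical harmonics as it can. To cancel $D$ harmonics, it has to put of the order of $D$ training points exactly on the boundary, and each of these adds about $1/\ell$ to the test error. Only the holes in the sample prevent this from affecting a constant fraction of the data, and in high dimensions they take effect very late.

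We review related work in Sec. 2 and recall the algorithm in Sec. 3. Sec. 4 states the results, and Sec. 5 discusses their scope. Proofs are in the Appendix.

## 2 Previous Work

The $\nu$-property goes back to the supervised algorithms of Schölkopf et al. (2000). Steinwart (2003) obtained asymptotically sharp bounds on the fraction of SVs in binary classification. Vert and Vert (2006) proved that the single-class algorithm estimates density level sets when the width of a Gaussian kernel shrinks suitably. Thomas et al. (2015) observed that it can be poorly calibrated on finite samples. Indeed, Table 1 of Schölkopf et al. (2001) already reports 10% SVs and no outliers at $\nu=1\%$.

Campi and Garatti (2021) showed, for a class of convex programs that includes the ball version of the algorithm, that the test error is close to the fraction of active or violated constraints. This makes the error observable, but does not say how large it is. Proposition 1 below is a simple form of their result. Hsu et al. (2021) gave conditions under which every training point of a binary classifier is an SV. Those conditions require an effective dimension larger than $\ell$, whereas our constant gap appears in input dimension $O(\ln\ln\ell)$.

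Our proofs draw on numerical integration. Hayakawa et al. (2022) bounded the error of kernel quadrature by using positive rules that are exact on the leading eigenfunctions. Building on a duality argument of Mhaskar et al. (2001), Neumayer et al. (2026) proved that $O(D\ln D)$ random nodes carry such a rule for a $D$-dimensional space. For polynomials of fixed degree under product measures, $O(D)$ nodes suffice (Hayakawa et al., 2023). The $D\ln D$ bound would be enough for our results in fixed dimension. To follow the dependence on $N$ we need a variant, which we prove as Lemma 7.

The main contributions of the present work are a counterexample to the asymptotic $\nu$-property, two-sided bounds on its rate in a natural example, and a lower bound on the excess of the test error over $\nu$. We know of no published result of any of these kinds for the single-class algorithm with a fixed universal kernel.

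## 3 Algorithm

Let $\mathbf x_1,\dots,\mathbf x_\ell$ be drawn independently from a distribution $P$ without atoms, and let $k$ be a strictly positive definite kernel, such as the Gaussian

$$k(\mathbf x,\mathbf y)=e^{-\|\mathbf x-\mathbf y\|^2/c}. \tag{1}$$

Given $\nu\in(0,1)$, put $U=1/(\nu\ell)$. The algorithm solves

$$\min_{\boldsymbol\alpha}\ \frac12\sum_{ij}\alpha_i\alpha_jk(\mathbf x_i,\mathbf x_j)\quad\text{subject to}\quad 0\le\alpha_i\le U,\quad\sum_i\alpha_i=1. \tag{2}$$

The patterns are almost surely distinct, so the solution is unique. Write $f=\sum_i\alpha_ik(\mathbf x_i,\cdot)$. A feasible $\boldsymbol\alpha$ is the solution if and only if there is an offset $\rho$ with

$$f(\mathbf x_i)\le\rho\ \text{ if }\alpha_i>0,\qquad f(\mathbf x_i)\ge\rho\ \text{ if }\alpha_i<U. \tag{3}$$

The estimated region is $\{f\ge\rho\}$. We call a coefficient *free* if $0<\alpha_i<U$. A free coefficient determines $\rho$. If there is none, any measurable choice satisfying (3) may be used.

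We study the fraction of SVs, the fraction of outliers (the training error), and the test error:

$$\mathrm{sv}=\tfrac1\ell\#\{i:\alpha_i>0\},\qquad \mathrm{ol}=\tfrac1\ell\#\{i:f(\mathbf x_i)<\rho\},\qquad \mathrm{err}=P\{f<\rho\}.$$

From (2) and (3) we get $\mathrm{ol}\le\nu\le\mathrm{sv}$ and

$$\#\{i:\alpha_i\text{ is free}\}\ \le\ \ell\,(\mathrm{sv}-\mathrm{ol})\ \le\ \#\{i:f(\mathbf x_i)=\rho\}. \tag{4}$$

## 4 Theory

We first relate the test error to the SVs (Proposition 1). We then give the counterexample (Theorem 2), bound the rate for the Gaussian kernel (Theorem 3), and compare the test error with $\nu$ (Theorem 4). Throughout, $\sigma$ is the uniform distribution on the unit sphere of $\mathbb R^N$, $N\ge2$.

**Proposition 1 (Test Error and SVs)** *If $\ell$ exceeds an absolute constant, then with probability at least $1-2\ell^{-3}$ we have $\mathrm{err}\ge\mathrm{sv}-\ell^{-1/3}$ and, if some coefficient is free, also $\mathrm{err}\le\mathrm{sv}+\ell^{-1/3}$.*

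**Theorem 2 (Failure of the Asymptotic ν-Property)** *In each of the two settings below, there are sample sizes $\ell_1<\ell_2<\cdots$ such that for every $\nu\in(0,1)$, almost surely,*

$$\mathrm{sv}=1,\qquad\mathrm{ol}=0,\qquad\mathrm{err}\ge1-\ell^{-1/3}$$

*at $\ell=\ell_j$ for all sufficiently large $j$.*

*(i) $P=\sigma$, for any given $N\ge2$, and $k(\mathbf x,\mathbf y)=H(\mathbf x\cdot\mathbf y)$ for a suitable entire function $H$ whose Taylor coefficients are all positive.*

*(ii) $k$ is the Gaussian kernel of any given width on a separable infinite-dimensional Hilbert space, and $P$ is a suitable compactly supported distribution without atoms.*

The kernel in (i) is universal (Steinwart, 2001). For $N=2$ we may take the angle as the input. The distribution then has a constant density on an interval, and the kernel is analytic and translation invariant.

The argument offered for the asymptotic $\nu$-property uses uniform convergence. It needs $P\{|f-\rho|\le\gamma\}$ to tend to zero with $\gamma$, uniformly over the possible outputs. In (i) the boundary of every possible output has probability zero, but the outputs approach a function that is constant on the support of $P$. The same happens for the Gaussian kernel on the sphere, where the conclusion nevertheless survives. To state its rate, define

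$$\varphi(N,\ell)=\min\Big\{1,\ \frac{e^{c_0N}}{\ln\ell}\Big\},\qquad c_0=\frac1{6400}.$$

**Theorem 3 (Rate on the Sphere)** *Let $k$ be the Gaussian kernel (1) and $\nu\in(0,1)$. There are constants $c_\nu>0$, depending only on $\nu$, and $M$, depending only on $\nu$ and $c$, with the following property. If $P=\sigma$, $N\ge2$ and $\ell\ge N^{MN}$, then with probability at least $1-\ell^{-2}$, both $\mathrm{sv}-\mathrm{ol}$ and $\mathrm{err}-\mathrm{ol}$ lie in the interval*

$$\Big[\,c_\nu\,\varphi(N,\ell),\ \ \frac{400^N}{\ln\ell}\,\Big].$$

In fixed dimension, both gaps are therefore exactly of order $1/\ln\ell$. They are at least $c_\nu$ throughout the range $N^{MN}\le\ell\le\exp(e^{c_0N})$. The upper bound shows that a doubly exponential sample size also suffices to make them small.

Theorem 3 does not say how the gap is divided between the two sides of $\nu$. The next result shows that the test error itself can be too large by the same order.

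**Theorem 4 (Excess Test Error)** *There are absolute constants $c_1>0$ and $\ell_0$ such that the following holds for the Gaussian kernel (1) and every $\nu\in(0,1/2]$.*

*(i) For all $N\ge3$ and $\ell\ge\ell_0$, there is a distribution with a bounded density on the ball of radius $\sqrt c$ in $\mathbb R^N$ for which, with probability at least $0.9$,*

$$\mathrm{err}\ \ge\ \nu+c_1\varphi(N,\ell).$$

*(ii) There is a single compactly supported distribution on $\mathbb R^3$, without atoms, for which $\mathrm{err}\ge\nu+c_1/\ln\ell$ with probability at least $1/3$, for every sufficiently large $\ell$.*

Part (i) includes the hard margin case $\nu<1/\ell$. There all slack variables vanish, and Theorem 7 of Schölkopf et al. (2001) bounds the error at threshold $\rho-\gamma$ by $O(\ln\ell/\ell)$ for each fixed $\gamma>0$. At $\gamma=0$, by contrast, the worst-case error stays above a constant until $\ell$ is doubly exponential in $N$.

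## 5 Discussion

Schölkopf et al. (2001) recommend lowering the threshold, both for numerical reasons and because their bound suggests it. Our results show that the need for this is not an artefact of their proof. Without a shift, no distribution-free bound on $\mathrm{err}-\nu$ or $\mathrm{err}-\mathrm{ol}$ decays like a power of $\ell$, even for a fixed Gaussian kernel on a bounded subset of $\mathbb R^3$. Since $k(\mathbf x,\mathbf x)$ is constant in all our examples, the same holds for the algorithm that encloses the data in a ball in feature space.

The results concern exact solutions of (2). In our examples $f$ is very nearly constant on the sphere, so a solver with a finite tolerance may behave differently. We have not optimised the constants, and they are too poor to explain the gaps seen on particular datasets. Nothing here contradicts the asymptotic $\nu$-property for a Gaussian kernel and a fixed density on $\mathbb R^N$, since the density in Theorem 4(i) depends on $\ell$.

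Our upper bound is proved only for the uniform distribution on the sphere. We do not know whether $e^{O(N)}/\ln\ell$ bounds the gap of the Gaussian machine for all atomless distributions on the unit ball of $\mathbb R^N$, or even whether that gap always tends to zero.

## A Supplementary Material for Sec. 4

Below, $C$ denotes absolute constants. Integrals, inner products and the norms $\|\cdot\|_p$ refer to $\sigma$. For a random variable $X$ we write $\|X\|_{(p)}=(\mathbf E|X|^p)^{1/p}$.

**Spherical polynomials.** For the following facts see Dai and Xu (2013) and Szegő (1975). Put $m=N-1$. The angle between a fixed unit vector and a uniform one has density at most $\frac m2\sin^{m-1}t$, so a cap of angular radius $t$ has measure at most $t^m/2$.

Let $V_n$ be the space of polynomials of degree at most $n$ on the sphere. Its dimension is $D_n=\binom{n+m}m+\binom{n+m-1}m\le2(n+1)^m$. For $n\ge m$,

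$$(n/m)^m\le D_n\le2(2en/m)^m,\qquad D_{n+1}/D_n\le1+m/n\le2. \tag{5}$$

Let $Z_j$ be the reproducing kernel of the harmonics of degree $j$. The dimension of that space is nondecreasing in $j$, and $|Z_j|\le D_j$. In terms of Gegenbauer polynomials, the reproducing kernel of $V_n$ is

$$K_{\mathbf x}(\mathbf y)=\sum_{j\le n}Z_j(\mathbf x,\mathbf y)=C_n^{N/2}(\mathbf x\cdot\mathbf y)+C_{n-1}^{N/2}(\mathbf x\cdot\mathbf y).$$

Put $\kappa_{\mathbf x}=K_{\mathbf x}/D_n$. Then $|\kappa_{\mathbf x}|\le1$ and $\|\kappa_{\mathbf x}\|_2^2=1/D_n$. Hence every $q\in V_n$ satisfies $\|q\|_\infty\le\sqrt{D_n}\|q\|_2$ and $\|q\|_\infty\le D_n\|q\|_1$. We measure how well $\boldsymbol\alpha$ integrates $V_n$ by

$$\Delta_n(\boldsymbol\alpha)=\Big\|\sum_i\alpha_iK_{\mathbf x_i}-1\Big\|_2=\sup_{q\in V_n,\ \|q\|_2\le1}\Big|\sum_i\alpha_iq(\mathbf x_i)-\int q\Big|.$$

**The Gaussian kernel.** On the sphere, (1) equals $\sum_j\lambda_jZ_j$, where $\lambda_j$ is proportional to the Bessel function $I_{j+N/2-1}(2/c)$ (Minh et al., 2006). The $\lambda_j$ are positive and decreasing. Comparing power series term by term gives $\lambda_{j+1}/\lambda_j\le1/(cj)$. With (5), this yields

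$$\sum_{j>n}\lambda_jD_j\le4\lambda_{n+1}D_n\qquad\text{for }n\ge\max\{N,4/c\}. \tag{6}$$

**Lemma 5** *Consider (2) for the kernel (1), patterns on the sphere, and any upper bound $U$. Let $n\ge j\ge\max\{N,4/c\}$. If some feasible vector has $\Delta_n=0$, then the solution satisfies $\Delta_j^2\le4D_n(cj)^{-(n+1-j)}$.*

**Proof** Twice the objective equals $\lambda_0+\sum_{d\ge1}\lambda_d\|\sum_i\alpha_iZ_d(\mathbf x_i,\cdot)\|_2^2$. At the solution this is at least $\lambda_0+\lambda_j\Delta_j^2$. At the given vector it is at most $\lambda_0+4\lambda_{n+1}D_n$, by (6). ∎

The next lemma says that in high dimensions, $\kappa_{\mathbf x}$ is large only on caps too small to hold much of any polynomial. A related exponential decay, of Nikolskii constants, was found by Dai et al. (2021).

**Lemma 6** *Let $n\ge N$ and $\beta=3e^{-N/1600}$. Then $\int|\kappa_{\mathbf x}\,q\,q'|\le\beta\|q\|_2\|q'\|_2$ for all $q,q'\in V_n$.*

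**Proof** For $j\in\{n-1,n\}$, the function $y(t)=C_j^{N/2}(\cos t)/C_j^{N/2}(1)$ satisfies

$$y''+N\cot t\;y'+\omega^2y=0,\qquad y(0)=1,\quad y'(0)=0,$$

with $\omega^2=j(j+N)\in[\frac34n^2,2n^2]$. Put $t_0=N/(20n)$ and $z=-y'/y$, so that $z'=\omega^2+z^2-Nz\cot t$. On $(0,t_0]$ we have $N\cot t>2\omega$. Hence $z$ cannot reach $\omega$ there, and $y$ stays positive. It follows that $y$ decreases on this interval, and

$$-y'(t)=\omega^2\int_0^t\Big(\frac{\sin s}{\sin t}\Big)^Ny(s)\,ds\ \ge\ \frac{\omega^2t}{N+1}\,y(t).$$

Thus $y(t_0)\le\exp(-\omega^2t_0^2/(2N+2))\le e^{-N/1600}$.

The quantity $y^2+y'^2/\omega^2$ is nonincreasing on $(0,\pi/2]$, and at $t_0$ it is at most $2y(t_0)^2$. By parity, $|y|\le\sqrt2e^{-N/1600}$ on $[t_0,\pi-t_0]$. Since $\kappa_{\mathbf x}$ is a convex combination of the two functions $y$, it obeys the same bound outside two caps of total measure at most $t_0^m$. By (5), $D_nt_0^m\le2(e/5)^m$. Therefore

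$$\int|\kappa_{\mathbf x}qq'|\le\big(\sqrt2e^{-N/1600}+2(e/5)^m\big)\|q\|_2\|q'\|_2\le\beta\|q\|_2\|q'\|_2.\qquad∎$$

**Moment inequalities.** We use three standard inequalities, for $p\ge2$.

(M1) For a Lipschitz function $F$ of a standard Gaussian vector, $\|F-\mathbf EF\|_{(p)}\le C\sqrt p\,\big\||\nabla F|\big\|_{(p)}$ (Pisier, 1986).

(M2) For independent Hilbert space valued $\zeta_i$ with $|\zeta_i|\le b$, we have $\big\||\sum_i(\zeta_i-\mathbf E\zeta_i)|\big\|_{(p)}\le C\big((p\sum_i\mathbf E|\zeta_i|^2)^{1/2}+pb\big)$ (Pinelis, 1994).

(M3) Suppose a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $b$, has mean $I$. Then its norm $\Lambda$ satisfies $\Pr\{\Lambda\ge t\}\le D(e/t)^{t/b}$ for $t\ge e$ (Tropp, 2012). Consequently $\|\Lambda\|_{(p)}\le C(1+bp)$ if $p\ge\ln D$.

**Lemma 7** *For every $\nu\in(0,1)$ there is $\eta=\eta(\nu)\in(0,1)$ with the following property. If $P=\sigma$, $n\ge N$ and $D_n\le\eta\,\ell\,\varphi(N,\ell)$, then with probability at least $1-\ell^{-3}$ some feasible vector of (2) has $\Delta_n=0$.*

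**Proof** Write $D=D_n$, $p=3\ln\ell$, $q_+=\max\{q,0\}$, and

$$W=\sup_{q\in V_n,\ \|q\|_1\le1}\Big|\int q_+-\frac1\ell\sum_iq_+(\mathbf x_i)\Big|.$$

*Reduction to a moment bound.* The convex set $\{\sum_i\alpha_iK_{\mathbf x_i}:0\le\alpha_i\le U\}$ contains the function $1$ if and only if $\int q\le U\sum_iq_+(\mathbf x_i)$ for all $q\in V_n$. In that case $\sum_i\alpha_i=1$ holds automatically. It suffices to consider $\|q\|_1=1$ and $\int q>0$, so that $\int q_+\ge1/2$. If $W\le(1-\nu)/2$, then $\frac1\ell\sum_iq_+(\mathbf x_i)\ge\nu\int q_+$, as required. By Markov's inequality, it is therefore enough to prove $\|W\|_{(p)}\le C\sqrt\eta$.

Put $v=D/(\eta\ell)\le1$, $h=\sqrt\eta\,v$ and $B=1+vp\le4e^{c_0N}$. Note that $h^2\ell/D=v$. Define $T:\mathbb R^\ell\to V_n$ by $Tg=h\sum_ig_i\kappa_{\mathbf x_i}$. Let $G=Tg$ for an independent standard Gaussian vector $g$, so that $\frac1\ell\sum_ig_iq(\mathbf x_i)=\sqrt\eta\,\langle G,q\rangle$. Symmetrization, contraction and comparison of signs with Gaussians (Ledoux and Talagrand, 1991, Lemma 6.3, Theorem 4.12 and Lemma 4.5) give

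$$\|W\|_{(p)}\le C\sqrt\eta\,\Big\|\sup_{q\in V_n,\ \|q\|_1\le1}\langle G,q\rangle\Big\|_{(p)}.$$

In the spirit of de Leeuw et al. (1977), we replace $G$ by a bounded function with nearly the same projection. Let $\Pi$ be the orthogonal projection onto $V_n$, $a=e^{-v/2}$, and $R=\Pi(\sin G-aG)$. For $q\in V_n$ with $\|q\|_1\le1$, Hölder's inequality and $\|q\|_\infty\le D$ give

$$a\langle G,q\rangle=\langle\sin G,q\rangle-\langle R,q\rangle\le1+D^{1/p}\|R\|_p.$$

Since $D^{1/p}\le e$, Fubini's theorem reduces our task to showing $\|R(\mathbf x)\|_{(p)}\le C$ for each fixed $\mathbf x$.

*Conditioning on the sample.* Let $L=D\|T\|^2$. The variable $R(\mathbf x)=D\int\kappa_{\mathbf x}(\sin G-aG)$ is odd in $g$, and

$$|\nabla_gR(\mathbf x)|\le\sqrt L\,Y,\qquad\text{where }Y=\sqrt D\,\big\|\Pi\big(\kappa_{\mathbf x}(\cos G-a)\big)\big\|_2.$$

Write the last norm as a supremum over unit vectors $q\in V_n$. Lemma 6 then shows that $Y$ is $\beta\sqrt L$-Lipschitz in $g$.

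To bound its mean, let $\Gamma$ be the covariance function of $G$. We have $\Gamma(\mathbf y,\cdot)=TT^*K_{\mathbf y}\in V_n$, so $\|\Gamma(\mathbf y,\cdot)\|_2^2\le L^2/D$. Put $S(\mathbf y)=\Gamma(\mathbf y,\mathbf y)=h^2\sum_i\kappa_{\mathbf x_i}(\mathbf y)^2$. Then $\mathbf E_g\cos G=e^{-S/2}$, and $Y\le Y_1+Y_2$ with

$$Y_1=\sqrt D\,\big\|\Pi\big(\kappa_{\mathbf x}(\cos G-e^{-S/2})\big)\big\|_2,\qquad Y_2=\sqrt D\,\|\kappa_{\mathbf x}(S-v)\|_2.$$

The covariance of $\cos G(\mathbf y)$ and $\cos G(\mathbf y')$ equals $e^{-(S(\mathbf y)+S(\mathbf y'))/2}(\cosh\Gamma(\mathbf y,\mathbf y')-1)$, which lies between $0$ and $\Gamma(\mathbf y,\mathbf y')^2$. Using $2|\kappa_{\mathbf x}(\mathbf y)\kappa_{\mathbf x}(\mathbf y')|\le\kappa_{\mathbf x}(\mathbf y)^2+\kappa_{\mathbf x}(\mathbf y')^2$ and then Lemma 6, we obtain

$$\mathbf E_gY_1^2\le D^2\int\kappa_{\mathbf x}(\mathbf y)^2\Big(\int|\kappa_{\mathbf y}|\,\Gamma(\mathbf y,\cdot)^2\Big)d\sigma(\mathbf y)\le\beta L^2.$$

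Two applications of (M1) now give

$$\big(\mathbf E_g|R(\mathbf x)|^p\big)^{1/p}\le C\sqrt{pL}\,\big(\sqrt\beta\,L+Y_2+\beta\sqrt{pL}\big). \tag{7}$$

*Averaging over the sample.* We have $L=v\|\frac1\ell\sum_iK_{\mathbf x_i}\otimes K_{\mathbf x_i}\|$, and each summand has norm $D/\ell\le v$. So (M3) gives $\|L\|_{(2p)}\le CvB$.

Next, $Y_2=\|\sum_i(\zeta_i-\mathbf E\zeta_i)\|_2$ for $\zeta_i=h^2\sqrt D\,\kappa_{\mathbf x}\kappa_{\mathbf x_i}^2$. By Lemma 6, $\|\zeta_i\|_2^2\le h^4\beta$ and $\mathbf E\|\zeta_i\|_2^2=h^4\int\kappa_{\mathbf x}^4\le h^4\beta/D$. Thus (M2) gives

$$\|Y_2\|_{(2p)}\le C\sqrt\beta\,\big(\sqrt{pv^3}+pv^2\big)\le C\sqrt\beta\,vB.$$

Insert these two bounds in (7), and use Hölder's inequality and $pv\le B$. We get $\|R(\mathbf x)\|_{(p)}\le C\sqrt\beta\,B^2$, which is bounded by the choice of $c_0$. ∎

Accurate integration could conceivably be achieved just by choosing the outliers well, with few free coefficients. The next lemma excludes this.

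**Lemma 8** *Let $P=\sigma$, $D=D_n\le\ell$, $\theta=16^{-2/\nu}/32$, $s=\lfloor\theta D\rfloor\ge1$ and $0<\epsilon<1$. The probability that some feasible vector of (2) has at most $s$ free coefficients and satisfies $\Delta_n\le\epsilon$ is at most*

$$3^\ell\big(8^{-\ell}+(3\ell^4\sqrt\epsilon)^s\big).$$

**Proof** Fix the set $F$ of free indices and the set $O$ of indices with $\alpha_i=U$. There are at most $3^\ell$ choices. Feasibility and $s\le\nu\ell/4$ imply $|O|-s\ge\nu\ell/2$. Condition on the patterns in $F$, and let $E$ be the span of their functions $K_{\mathbf x_i}$. The event in question implies

$$\mathrm{dist}\Big(\sum_{i\in O}K_{\mathbf x_i}-\nu\ell,\ E\Big)\le\ell\epsilon. \tag{8}$$

For $i\in O$, generate $\mathbf x_i$ as $\mathbf y_i\cos t_i+\mathbf u_i\sin t_i$. Here $(\mathbf y_i,\mathbf u_i)$ is a uniform orthonormal pair, and $t_i$ is independent and uniform on $[-\sqrt\epsilon,\sqrt\epsilon]$. Let $\psi_i\in V_n$ be the derivative of $K_{\mathbf x_i}$ at $t_i=0$. Bernstein's inequality for trigonometric polynomials gives

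$$\|K_{\mathbf x_i}-K_{\mathbf y_i}-t_i\psi_i\|_2\le n^2\sqrt D\,t_i^2\le\ell^3\epsilon. \tag{9}$$

We have $\langle\psi_i,q\rangle=\mathbf u_i\cdot\nabla q(\mathbf y_i)$. Hence $\mathbf E\,\psi_i\otimes\psi_i$ has eigenvalue $j(j+m-1)/m$ on the harmonics of degree $j$. By rotation invariance $\omega=\|\psi_i\|_2$ is deterministic, and $\omega^2\ge1$ is the trace of this operator. The degrees $j\ge n/2$ account for at least half of the dimension, and their eigenvalues are at least a quarter of the largest. So the largest eigenvalue is at most $8\omega^2/D$. By Markov's inequality, the distance of $\psi_i$ from a fixed subspace of dimension at most $2s$ is below $\omega/\sqrt2$ with probability at most $32s/D\le16^{-2/\nu}$.

Scan through $O$, and select $i$ if $\psi_i$ is at distance at least $\omega/\sqrt2$ from the span of $E$ and the vectors already selected. Stop after $s$ selections. Failing to make $s$ selections requires at least $\nu\ell/2$ rejections. This has probability at most $2^\ell16^{-\ell}=8^{-\ell}$.

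Otherwise, condition on everything except the $s$ selected $t_i$, on which the selection did not depend. By (8) and (9), the sum of the selected $t_i\psi_i$ lies within $2\ell^4\epsilon$ of a fixed translate of $E$. After Gram–Schmidt orthogonalization modulo $E$, this sum is a triangular linear function of the $t_i$, with diagonal entries at least $1/\sqrt2$. The admissible $t_i$ thus form a set of volume at most $(4\sqrt2\,\ell^4\epsilon)^s$, whose probability is at most $(3\ell^4\sqrt\epsilon)^s$. ∎

## B Proofs of Sec. 4

**Proof (Proposition 1)** Put $\epsilon=\ell^{-1/3}$ and $j=\lfloor\epsilon\ell/2\rfloor$. Fix $s\in\{1,\dots,\ell\}$ and $u=s/\ell$. We keep $U$ fixed when adding or removing patterns.

Let $J$ be the event that $\mathrm{sv}=u$ and $\mathrm{err}\le u-\epsilon$. We may assume $u\ge\epsilon$. Draw $j$ further patterns. Given $J$, they all satisfy $f\ge\rho$ with probability at least $(1-u+\epsilon)^j$. By (3), the enlarged problem then has exactly $s$ SVs, none of them among the last $j$ patterns. By exchangeability, this last event has probability at most $(1-s/(\ell+j))^j\le(1-u+\epsilon/2)^j$. Hence $\Pr(J)\le(1-\epsilon/2)^j$.

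Let $J'$ be the event that $\mathrm{sv}=u$, some coefficient is free, and $\mathrm{err}\ge u+\epsilon$. We may assume $u\le1-\epsilon$. Given $J'$, none of the last $j$ of the $\ell$ patterns is an SV with probability at least $(1-s/(\ell-j))^j\ge(1-u-\epsilon/2)^j$. In that case the first $\ell-j$ patterns already determine $f$ and $\rho$, and the last $j$ all fall into a region of probability at most $1-u-\epsilon$. This has probability at most $(1-u-\epsilon)^j$, so $\Pr(J')\le(1-\epsilon/2)^j$.

Summing over $s$ completes the proof. ∎

**Proof (Theorem 2)** *Ad (i).* We construct $k=1+\sum_{j\ge1}\epsilon_jb_j$, where $b_j(\mathbf x,\mathbf y)=((1+\mathbf x\cdot\mathbf y)/2)^{n_j}$ and $0=n_0<n_1<\cdots$. Let $k_j$ be the $j$-th partial sum. Call a vector *$j$-flat* if $|\ell\alpha_i-1|<1/j$ for all $i$. For now we drop the box constraints in (2) and keep only $\sum_i\alpha_i=1$.

Suppose $k_{j-1}$ has been chosen, and let $n=n_{j-1}$. On the sphere, $k_{j-1}$ is a combination of $Z_0,\dots,Z_n$ with positive coefficients. Its objective is therefore minimized exactly by the vectors with $\Delta_n=0$, if there are any. By the law of large numbers, $\Sigma=\frac1\ell\sum_iK_{\mathbf x_i}\otimes K_{\mathbf x_i}$ tends to the identity on $V_n$. So for large $\ell$ such vectors exist. The shortest is $\alpha_i^*=(\Sigma^{-1}1)(\mathbf x_i)/\ell$, and $\Sigma^{-1}1\to1$ uniformly. Choose $\ell_j>\ell_{j-1}$ so that $\boldsymbol\alpha^*$ exists and is $j$-flat with probability greater than $1-2^{-j}$.

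We make three further choices. Flatness is an open condition, so each can be made while keeping the probability above $1-2^{-j}$.

1. As $n_j\to\infty$, the Gram matrix $B_j$ of $b_j$ tends to the identity. Choose $n_j$ so that $B_j$ is positive definite and the minimizer of $\boldsymbol\alpha^\top B_j\boldsymbol\alpha$ subject to $\Delta_n=0$ is $j$-flat.
2. As $\epsilon_j\to0$, the minimizer for $k_{j-1}+\epsilon_jb_j$ tends to that vector. Choose $\epsilon_j>0$ so that it is $j$-flat. Also require $\epsilon_j\le2^{-j}j^{-n_j}$ and $\epsilon_j\le2^{-j}\tau_i$ for all $i<j$.
3. The Gram matrix of $k_j$ is positive definite. Choose $\tau_j>0$ so that the minimizer is $j$-flat for every kernel within $\tau_j$ of $k_j$ on the sphere.

The bounds on $\epsilon_j$ make $H$ entire and give $|k-k_j|\le\tau_j$ on the sphere. All Taylor coefficients of $H$ are positive because $n_j\to\infty$.

By the Borel–Cantelli lemma, almost surely the minimizer for $k$ at $\ell=\ell_j$ is $j$-flat for all large $j$. Once $1+1/j\le1/\nu$, it satisfies the box constraints strictly. It is then the solution of (2), and all its coefficients are free. Thus $\mathrm{sv}=1$ and $\mathrm{ol}=0$. Proposition 1 and the Borel–Cantelli lemma give the bound on $\mathrm{err}$.

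*Ad (ii).* Let $\mathbf e_{j,i}$ be orthonormal vectors. Let $P$ be the law of $\sum_jr_j\mathbf e_{j,I_j}$, with independent $I_j$ uniform on $\{1,\dots,M_j\}$, $M_j\ge2$. Writing $1-\epsilon_j=e^{-2r_j^2/c}$, the kernel (1) becomes $\prod_j(1-\epsilon_j+\epsilon_j\mathbf 1[I_j=I_j'])$. Let $k_j$ be the $j$-th partial product.

The kernel $k_{j-1}$ depends only on the cell $(I_1,\dots,I_{j-1})$. On the finite set of cells it is strictly positive definite and has constant row sums. Its objective is therefore minimized exactly when all cells get equal weight. The shortest such vector is $j$-flat with high probability if $\ell_j$ is large.

For large $M_j$, the patterns have distinct values of $I_j$ with high probability. The Gram matrix of $k_j$ is then $1-\epsilon_j$ times that of $k_{j-1}$, plus $\epsilon_jI$. Now choose $\epsilon_j\le2^{-j}$ and $\tau_j$ as in steps 2 and 3, and conclude as before. The support is compact because $\sum_jr_j^2<\infty$. ∎

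**Proof (Theorem 3)** Taking $M$ large makes $\ell$ as large as needed in terms of $\nu$ and $c$.

*Lower bound.* Write $\varphi=\varphi(N,\ell)\ge1/\ln\ell$. Let $n$ be the largest degree with $D_n\le\eta(\nu)\ell\varphi$. Then $2(n+2)^m\ge D_{n+1}\ge2\sqrt\ell$. It follows that $\ln\ell\le4N\ln n$, and that $n/N^2$ is as large as we wish if $M$ is large.

Put $j=n-\lfloor n/N\rfloor\ge n/2$. By (5), $D_j\ge e^{-2}D_n\ge\eta\ell\varphi/15$. By Lemmas 7 and 5, with probability at least $1-\ell^{-3}$ the solution satisfies

$$\Delta_j^2\le4\ell\,(cn/2)^{-n/(2N)}\le4\ell\,n^{-n/(4N)}\le4\ell^{\,1-n/(16N^2)}. \tag{10}$$

Apply Lemma 8 in degree $j$, with $\epsilon=\ell^{-A}$. Here $s\ge\theta\eta\ell\varphi/30\ge\theta\eta\ell/(30\ln\ell)$. We can therefore choose $A=A(\nu)$ so that $(3\ell^4\sqrt\epsilon)^s\le8^{-\ell}$. For large $M$, (10) gives $\Delta_j\le\epsilon$. Except with probability $\ell^{-3}+2(3/8)^\ell$, the solution thus has more than $s$ free coefficients. By (4),

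$$\mathrm{sv}-\mathrm{ol}\ge\theta\eta\varphi/30. \tag{11}$$

*Upper bound.* We may assume $\ln\ell>400^N$, since otherwise there is nothing to prove. Then $N\le\ln\ln\ell$, and the estimates below hold for large $\ell$ uniformly in $N$. Define $r$ by $r^m=\ln\ell/(2\ell)$, and now put $j=\lceil8N/r\rceil$, $n=4j$ and $D=D_n$. We have $\ell^{1/(2N)}\le n\le72m/r$, and (5) gives

$$\ell/\ln\ell\le D\le4\cdot400^m\,\ell/\ln\ell\le\ell. \tag{12}$$

First we find a hole. A maximal $2r$-separated set provides at least $2^{-m}\ell/\ln\ell$ disjoint open caps of radius $r$. Each has measure at most $\ln\ell/(4\ell)$, so it is empty with probability at least $\ell^{-1/2}$. Occupation numbers are negatively associated (Dubhashi and Ranjan, 1998). All caps are therefore occupied with probability at most $\exp(-2^{-m}\sqrt\ell/\ln\ell)\le\ell^{-3}$. Let $\mathbf z$ be the centre of an empty cap.

Next we show that the hole limits the accuracy of any nonnegative weights, using the polynomial of Yudin (1995). Let $P_j$ be the orthogonal polynomial of degree $j$ for the law of $u=\mathbf x\cdot\mathbf z$, and let $\mu=(N-2)/2$. The function $w(t)=\sin^\mu t\,P_j(\cos t)$ satisfies

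$$w''+\Big((j+\mu)^2+\frac{\mu(1-\mu)}{\sin^2t}\Big)w=0.$$

On $[r/4,r/2]$ the coefficient is at least $48N^2/r^2>(4\pi/r)^2$. By Sturm's comparison theorem, $P_j$ has a zero $u_1\ge\cos(r/2)$.

Put $q=P_j(u)/(u-u_1)$ and $Q=(u-\cos r)q^2\in V_{2j}$. Then $Q\le0$ at every pattern. Since $P_j$ is orthogonal to $q$,

$$\int Q=(u_1-\cos r)\|q\|_2^2\ge r^2\|q\|_2^2/4,\qquad\text{while}\qquad\|Q\|_2\le2\|q\|_\infty^2\le2\ell\|q\|_2^2.$$

As $r\ge1/\ell$, the solution has $\Delta_{2j}\ge1/(8\ell^3)$.

Hence the projection of $f-\rho$ onto $V_n$ has norm at least $\lambda_{2j}/(8\ell^3)$. By (6), it differs from $f-\rho$ by at most $4\ell\lambda_{2j}(cn/2)^{-n/2}$ at every point of the sphere. Fix an orthonormal basis of $V_n$, and divide the projection by its coordinate of largest modulus. Let $\mathcal M=\{i:f(\mathbf x_i)=\rho\}$. We obtain a polynomial $g\in V_n$ with one coordinate equal to $1$ and

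$$|g(\mathbf x_i)|\le\epsilon:=n^{-n/4}\qquad\text{for all }i\in\mathcal M, \tag{13}$$

because $32\ell^5(cn/2)^{-n/2}\le n^{-n/4}$.

A polynomial with a coordinate equal to $1$ has supremum norm at least $1$, and is rarely this small. Indeed, a trigonometric polynomial $\tau$ of degree at most $n$ satisfies $\sup|\tau|\le(C/|E|)^{2n}\sup_E|\tau|$ for every measurable subset $E$ of the circle (Nazarov, 1994). Apply this on the great circles through a point where $|g|$ is largest, and integrate. The result is

$$\sigma\{|g|\le\epsilon\}\le CN\epsilon^{1/(2n)}=CNn^{-1/8}\le(\ln\ell)^{-3}. \tag{14}$$

We finish with a compression argument (cf. Floyd and Warmuth, 1995). Suppose $|\mathcal M|\ge2D$. Replace $g$ by the polynomial of least norm that satisfies (13) and has the same coordinate equal to $1$. By the optimality conditions and Carathéodory's theorem, it is determined by the choice of that coordinate and by $D$ of the constraints (13). It satisfies (14), yet is at most $\epsilon$ in modulus at $D$ further patterns. By (12), this has probability at most

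$$D\binom\ell D^2(\ln\ell)^{-3D}\le D\,(e^2/\ln\ell)^D\le\ell^{-3}.$$

Thus, by (4), except with probability $2\ell^{-3}$,

$$\mathrm{sv}-\mathrm{ol}\le2D/\ell\le400^N/(50\ln\ell). \tag{15}$$

Finally, the lower bound supplied a free coefficient, so Proposition 1 gives $|\mathrm{err}-\mathrm{sv}|\le\ell^{-1/3}$. This is negligible compared with the right-hand sides of (11) and (15). The failure probabilities sum to less than $\ell^{-2}$. ∎

**Proof (Theorem 4)** By scaling, assume $c=1$. The idea is to spend almost all of the total weight on certain outliers. The remaining weight is small, but has to be spread over many further SVs.

*The distribution.* Let $2\le N'<N$, $t=1/25$ and $0<r\le t/4$. Let $\mathbf e$ be a unit vector orthogonal to $\mathbb R^{N'}$. With probability $p$, a pattern is $z\mathbf e$, where $z$ is uniform on $\{t\le|z|\le2t\}$. Otherwise it is $r\mathbf y$, where the *direction* $\mathbf y$ is uniform on the unit sphere of $\mathbb R^{N'}$. Let $A$ be the number of patterns on the axis. We draw $\ell$ directions in advance and use the first $\ell-A$. Suppose that

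$$A<\nu\ell\qquad\text{and}\qquad\Big|U\sum z_i\Big|\le t/4. \tag{16}$$

Let $\boldsymbol\alpha'$ solve (2) for the directions, with width $1/r^2$ and upper bound $1/(\nu\ell-A)$. We claim that the full solution gives weight $U$ to each pattern on the axis, and weights $U(\nu\ell-A)\alpha_i'$ to the others.

These weights are feasible. The patterns on the axis contribute a constant to $f$ on the small sphere. So (3) holds there for some $\rho$, which is at least the minimum of $f$ on that sphere. It remains to show that $f$ is smaller on the axis. Put $S=\sum_i\alpha_i\|\mathbf x_i\|^2$ and $\bar{\mathbf x}=\sum_i\alpha_i\mathbf x_i$. By (16), the quantity

$$\sum_i\alpha_i\|\mathbf x-\mathbf x_i\|^2=S+\|\mathbf x\|^2-2\mathbf x\cdot\bar{\mathbf x}$$

is at most $S+3t^2/16$ on the sphere, and at least $S+t^2/2$ at the patterns on the axis. All squared distances $d$ are at most $16t^2$, so $1-d\le e^{-d}\le1-d+128t^4$. Since $128t^2<5/16$, the claim follows.

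*The degree.* Let $N'=\min\{N-1,\lceil\sqrt{\ln\ell}\,\rceil\}$. For large $\ell_0$ we have $\varphi(N',\ell)\ge\varphi(N,\ell)/2$. In dimension $N'$, let $n$ be the largest degree with $D=D_n\le\eta\,\ell\,\varphi(N',\ell)/6$, where $\eta=\eta(1/2)$. Since $D_{N'}\le4^{N'}$, we have $n\ge N'$. By (5),

$$D\ge\eta\,\ell\,\varphi(N,\ell)/24. \tag{17}$$

Apply Lemma 7 to the first $\lceil\ell/3\rceil$ directions. With probability $1-o(1)$, they carry nonnegative weights of size at most $6/\ell\le1/D$ with $\Delta_n=0$. Whenever $0<\nu\ell-A\le D$, all these directions are used, because $A<\ell/2$. These weights are then feasible for the problem defining $\boldsymbol\alpha'$, and Lemma 5 applies.

*Ad (i).* Take $p=\nu-D/(2\ell)$ if $\nu\ell\ge3D/4$, and $p=0$ otherwise. In the first case, $A$ has variance at most $\ell$, and $U\sum z_i$ has mean zero and variance at most $4t^2/(\nu\ell)$. In both cases, (16) and $\nu\ell-A\le3D/4$ therefore hold with probability $1-o(1)$, uniformly in $\nu$ and $N$. Lemma 5 gives $\Delta_n(\boldsymbol\alpha')^2\le4Dr^2/n$.

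A nonzero element of $V_n$ vanishes only on a null set. So a random $K_{\mathbf y}$ almost surely avoids any given proper subspace of $V_n$. By induction, the function $1$ and any $D-1$ of the $K_{\mathbf y_i}$ are almost surely linearly independent. Hence there is $\epsilon>0$, independent of $r$, such that with probability at least $0.99$, every vector with fewer than $D$ nonzero entries has $\Delta_n>\epsilon$.

Choose $r$ so that $4Dr^2/n\le\epsilon^2$. With probability at least $0.95$, the number of SVs is then at least

$$A+D\ge\nu\ell+D/4.$$

The solution of (2) depends continuously on distinct patterns, so positive coefficients stay positive under small perturbations. Convolving $P$ with the uniform distribution on a sufficiently small ball thus gives a bounded density for which the same bound holds with probability at least $0.94$. Proposition 1 and (17) complete the proof.

*Ad (ii).* Take $N=3$, $N'=2$, $r=t/4$ and $p=\nu$. This distribution does not depend on $\ell$. By the central limit theorem and Chebyshev's inequality, (16) and $\nu\ell-A\le\ell^{2/3}$ hold together with probability tending to $1/2$. Put $j=\lfloor n/4\rfloor$. Lemma 5 gives $\Delta_{2j}(\boldsymbol\alpha')^2\le4D\,2^{-n}$, where $D=2n+1$.

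Suppose $\boldsymbol\alpha'$ had fewer than $D_j$ nonzero entries. Then some $q\in V_j$ with $\|q\|_2=1$ would vanish at all the corresponding directions. Testing with $q^2$ would give $\Delta_{2j}\ge1/\|q^2\|_2\ge D^{-1/2}$, which is impossible for large $\ell$.

The number of SVs is therefore at least $A+D_j\ge\nu\ell-\ell^{2/3}+D/5$. Proposition 1 and (17) again complete the proof. ∎
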